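# The Weight-Decay Cost of ρ-Set Circuits in Group-Operation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

One-hidden-layer ReLU networks trained with weight decay to multiply in a finite group often consist of *ρ-set circuits* (Wu et al., 2025). We ask for which groups these circuits are the cheapest way to reach a given cross-entropy loss, where cost is the weight-decay penalty of the full architecture, embedding layers included. For $S_n$ and $A_n$ they are optimal up to a constant factor among all networks of any width, down to polynomially small loss. Each nat then costs $\Theta(n^{1/3}|G|^{2/3})$. For simple groups of Lie type they overpay by a factor of at least $d^{1/6-o(1)}$, where $d$ is the least dimension of a nontrivial representation. In that case the cheapest networks have embeddings asymptotically uncorrelated with every equivariant embedding. Among nonabelian finite simple groups, the alternating groups are therefore the only infinite family on which ρ-set circuits are near-optimal.

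## 1 Introduction

Group composition is a standard test case for mechanistic interpretability. Chughtai et al. (2023) found that the neurons of trained networks are supported on single irreducible representations (irreps), and Stander et al. (2024) found that they are constant on cosets. Wu et al. (2025) combined these observations into the ρ-set circuit, which has one neuron for each pair of points in an orbit of an irrep. All neurons in a circuit share one projection vector $a$.

The experiments supporting this circuit use $S_4$, $A_5$ and $S_5$, but it can be written down for any group. Since the models are trained with weight decay, it is natural to ask: **for which groups does weight decay favor ρ-set circuits?**

The question depends on a detail of the architecture. Each input passes through an embedding and then a linear layer. Multiplying these two matrices together preserves the function but changes the penalty, so we keep them separate.

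We make three contributions.

- For $S_n$ and $A_n$, we determine the least cost of reaching a given loss up to a constant factor, and show that sums of ρ-set circuits attain it (Section 4). The lower bound assumes no structure in the network.
- For every large simple group of Lie type, we construct networks much cheaper than any sum of ρ-set circuits. For $\mathrm{PSL}_n(q)$ we determine the least cost up to logarithmic factors (Section 5).
- We bound the embedding dimension of global minimizers. This identifies a pressure toward sharing $a$, and shows that a single $a$ cannot suffice for large $n$ (Section 6).

## 2 Related work

**Theory of group composition.** Morwani et al. (2024) derive irrep sparsity from margin maximization, under a condition on the character table. He et al. (2026) prove that a gradient flow drives each neuron to a single irrep with rank-one coefficients. Both use quadratic activations and have no separate embedding layer. We know of no earlier matching bounds on the cost of nonabelian group composition in the architecture of Wu et al.

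**Linear layers and rank.** Weight decay on a product of two matrices acts as a nuclear norm (Srebro et al., 2004). Parkinson et al. (2023) use this to bound the effective rank of ReLU networks with linear layers. For modular addition, McCracken et al. (2025) observe that trainable embeddings reduce the number of learned frequencies, and prove that logarithmically many suffice in a sinusoidal model. Tan et al. (2026) compare Schatten penalties of codes for the same task. Our bounds concern the nonabelian part of a group, where irrep dimensions enter the cost.

**Techniques.** Our lower bound combines the Gaussian test channel of rate–distortion theory (Cover and Thomas, 2006) with quasirandomness (Gowers, 2008). It needs a maximal inequality. The classical Rademacher–Menshov argument gives one with a logarithmic loss, which we remove for $S_n$ by an argument in the spirit of bracketing (Ossiander, 1987). One construction uses the linear estimator from one-bit sensing (Plan and Vershynin, 2013).

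## 3 Preliminaries

### 3.1 Mathematical background

Let $G$ be a nonabelian finite group of order $N$, with commutator subgroup $G'$. Let $d$ be the least dimension greater than one of a complex irrep. For $w:G\to\mathbb R$ we write $\|w\|^2=\mathbb E_x w(x)^2$, with $x$ uniform. Euclidean norms are written $|\cdot|$, and $c,C$ denote positive absolute constants that may change from line to line.

We use four published facts.

- **(F1)** If $u$ is a combination of matrix entries of complex irreps of dimension at least $D$, then $x\mapsto \mathbb E_y[u(xy)w(y)]$ has norm at most $\|u\|\|w\|/\sqrt D$ (Gowers, 2008; Babai et al., 2008).
- **(F2)** For $n\ge9$, every irrep of $S_n$ other than the trivial, sign, standard and sign-standard irreps has dimension at least $n(n-3)/2$ (Rasala, 1977).
- **(F3)** For $F:S_n\to\mathbb R$ and a uniform transposition $t$, $\operatorname{Var}F\le\frac{n-1}4\mathbb E(F(x)-F(xt))^2$. This is the spectral gap of Diaconis and Shahshahani (1981).
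- **(F4)** Simple groups of Lie type satisfy $\log d\ge c\sqrt{\log N}$, and $\mathrm{PSL}_n(q)$ satisfies $d\ge cq^{n-1}$ (Landazuri and Seitz, 1974). There is also an absolute $\varepsilon>0$ such that their nontrivial irreducible characters satisfy $|\chi(g)|\le(1-2\varepsilon)\chi(1)$ for all $g\ne e$ (Gluck, 1995).

### 3.2 Task, architecture, and cost

A network of width $m$ has parameters $\theta=(E_l,E_r,W_l,W_r,U,w_b)$, with $E_l,E_r\in\mathbb R^{m\times N}$, $W_l,W_r\in\mathbb R^{m\times m}$ and $U\in\mathbb R^{N\times m}$. Let $l_i(x)$, $r_i(y)$ and $u_i(z)$ be the coordinates of $L(x)=W_lE_l(x)$, $R(y)=W_rE_r(y)$ and $U(z)$. We call $L$ and $R$ the embeddings. The logits are
$$f(z\mid x,y)=w_b(z)+\sum_{i=1}^m u_i(z)\operatorname{ReLU}[l_i(x)+r_i(y)].$$

The *cost* of $\theta$ is the sum of the squares of its entries. The *loss* $\mathcal L(\theta)$ is the cross-entropy for the label $xy$, averaged over all pairs $(x,y)$. The *gain* is
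$$I(\theta)=\log|G'|-\mathcal L(\theta).$$
For $S_n$, it counts the nats predicted beyond the sign of the product.

Let $s_1^2\ge s_2^2\ge\cdots$ be the eigenvalues of the covariance of $L(x)$, and put $\nu_l=\sum_js_j$. Define $\nu_r$ likewise, and put $\mu^2=\sum_i\|u_i\|^2$.

The minimum of $|W|_F^2+|E|_F^2$ subject to $WE=M$ is twice the nuclear norm of $M$, and centering cannot increase a nuclear norm. By AM–GM,
$$\operatorname{cost}(\theta)\ \ge\ 2\sqrt N(\nu_l+\nu_r)+N\mu^2\ \ge\ 3(4N^2\nu_l\nu_r\mu^2)^{1/3}.\tag{1}$$

Conversely, suppose that $w_b=0$, that the $l_i$ span at most $\Delta$ dimensions with $\sum_i\|l_i\|^2\le Q$, and that the same holds for the $r_i$. Both nuclear norms are then at most $\sqrt{N\Delta Q}$. Rescaling to $(tL,tR,U/t)$ for the best $t>0$ and factorizing optimally gives the same logits with
$$\operatorname{cost}\le3(4N^2\Delta Q\mu^2)^{1/3}.\tag{2}$$

### 3.3 ρ-set circuits

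Let $\rho$ be a nontrivial real orthogonal irrep, $\mathcal B$ an orbit of $\rho$, $a$ a vector and $\beta$ a scalar. The *ρ-set circuit* of Wu et al. has, for each $(b,b')\in\mathcal B^2$, the neuron
$$u(z)=-\beta\, b^\top\rho(z)b',\qquad l(x)=b^\top\rho(x)a,\qquad r(y)=-a^\top\rho(y)b'.\tag{3}$$

A *sum of ρ-set circuits* is a union of such families, with any bias. We also allow each neuron to be replaced by copies $(\alpha_ju,t_jl,t_jr)$, where $\alpha_j,t_j>0$ and $\sum_j\alpha_jt_j=1$. A circuit for $S_n$ or $A_n$ is *standard* if $\rho$ is the standard irrep and $\mathcal B=\{e_i-\frac1n\mathbf 1: i\in[n]\}$.

## 4 Symmetric and alternating groups

### 4.1 The cost of a nat

**Theorem 4.1.** *Let $G$ be $S_n$ or $A_n$ with $n\ge9$, and let $p=(nN^2)^{1/3}$.*

*(a) Every network satisfies $\operatorname{cost}(\theta)\ge p\,I(\theta)/14$.*

*(b) Let $\gamma\ge0$ and $n\le I\le\log(n!/2)-n^{-\gamma}$. Some sum of at most $(6\gamma+13)I/n$ standard ρ-set circuits has gain at least $I$ and cost at most $12(6\gamma+13)\,pI$.*

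For (b), we assign a binary codeword to each of the $n$ points and use one circuit per bit. Each circuit gains on the order of $n$ nats, until the codewords separate the points. See Appendix C.1.

### 4.2 A lower bound for every group

To prove (a), we add Gaussian noise to $L(x)$ and resample $x'$ from the posterior. If the noisy embedding reveals little about $x$, then $x'y$ ranges over many wrong answers, and a network with low loss must score it far below $xy$. On the other hand, a small nuclear norm makes $L(x')$ close to $L(x)$. The following constant controls how much a neuron can make of that small difference.

**Definition 4.2.** A number $\kappa>0$ is *admissible* for $G$ if, for every $r:G\to\mathbb R$ and every $u$ with mean zero on each coset of $G'$, the function
$$u^*(x)=\sup_{t\in\mathbb R}\big|\mathbb E_y[u(xy)\mathbf 1\{r(y)>t\}]\big|$$
satisfies $\|u^*\|\le\kappa\|u\|$.

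**Proposition 4.3.** *If $\kappa$ is admissible, then every network satisfies*
$$\boxed{\operatorname{cost}(\theta)\ge3(N/\kappa)^{2/3}\,I(\theta).}$$

**Lemma 4.4.** *The value $(2+\log_2d)/\sqrt d$ is always admissible. For $S_n$ and $A_n$ with $n\ge9$, the value $250/\sqrt n$ is admissible.*

These are proved in Appendices A and B. They give Theorem 4.1(a), since $3\cdot250^{-2/3}>1/14$.

## 5 Simple groups of Lie type

A ρ-set circuit spreads its embedding evenly over at least $d$ dimensions. For $S_n$ this is affordable, since $d=n-1$ is smaller than the number of nats to be learned. In Lie type, $d$ grows faster than every power of $\log N$.

**Theorem 5.1.** *Let $G$ be a sufficiently large simple group of Lie type.*

*(a) Every sum of ρ-set circuits with loss at most $\frac12\log N$ costs at least $c(N^2d^2)^{1/3}$.*

*(b) Some network with loss at most $1/N$ on every input costs at most $C_G:=C(N^2d^{3/2}\log^3N)^{1/3}$.*

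*(c) If $G=\mathrm{PSL}_n(q)$, the least cost of reaching any given loss in $[1/N,\frac12\log N]$ lies between $c(N^2d\log N)^{1/3}$ and $C(N^2d\log^{10}N)^{1/3}$.*

The network in (b) stores about $\sqrt{d\log N}$ random one-bit measurements of $\rho(x)a$. The network in (c) stores the binary labels of the images of a few projective points. Its logits are exactly bi-equivariant, meaning that they depend only on $x^{-1}zy^{-1}$. For these groups, then, the overpayment comes from the symmetry of the neurons, and a symmetric function can be had at nearly optimal cost. The proofs are in Appendices C.2 and D.

The table summarizes $\operatorname{cost}^3/N^2$ for the cheapest networks with loss at most $1$.

| Group | All networks | Sums of ρ-set circuits |
|---|---|---|
| $S_n$, $A_n$ | $\Theta(n^4\log^3n)$ | $\Theta(n^4\log^3n)$ |
| Simple of Lie type | at most $d^{3/2+o(1)}$ | at least $cd^2$ |
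| $\mathrm{PSL}_n(q)$ | $d^{1+o(1)}$ | at least $cd^2$ |

With the classification of finite simple groups, this answers our question for all nonabelian simple groups.

**Corollary 5.2.** *Consider the ratio between the least cost of a sum of ρ-set circuits and the least cost of any network, both at loss at most $1$. This ratio is bounded over $A_n$, $n\ge 9$. It tends to infinity over the non-alternating nonabelian finite simple groups.*

## 6 Revisiting the constant projection vector

Wu et al. offer a heuristic for the constancy of $a$ based on uniform margins. If the penalty were placed directly on $W_lE_l$ and $W_rE_r$, however, a wide network would gain nothing from sharing $a$. It could replace a standard circuit by its $n!$ versions with permuted $a$, scaling all weights by $1/\sqrt{n!}$. That penalty would be unchanged, and by convexity the loss would not increase.

The nuclear norm does favor sharing. Define the *effective dimension* of $L$ by $\operatorname{edim}(L)=\nu_l^2/\sum_js_j^2$. Since $s_j\le\nu_l/j$, the top $k$ principal components miss at most a fraction $\operatorname{edim}(L)/k$ of the variance. The statements below hold equally for $R$.

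**Proposition 6.1.** *Let $\kappa$ be admissible. Suppose that $I=I(\theta)>0$ and $\operatorname{cost}(\theta)\le K(N/\kappa)^{2/3}I$. Then $\operatorname{edim}(L)\le2K^3I$, and at least $I/(4K^3)$ of the $s_j$ are at least $\nu_l/(4K^3I)$.*

Call an embedding *equivariant* if it has the form $x\mapsto\pi(x)v$ for an orthogonal representation $\pi$ on $\mathbb R^m$. The left embedding in (3) is equivariant, with $\pi$ permuting the neurons. The *correlation* of two nonconstant embeddings is the cosine between them after centering.

**Corollary 6.2.** *Let $\theta$ be a global minimizer of $\mathcal L+\lambda\operatorname{cost}$, at a width large enough for the constructions above.*

*(a) Let $G=S_n$ with $n\ge 9$, fix $\gamma\ge1$, and suppose $n^{-\gamma}\le\lambda p\le c_\gamma$ for a small enough $c_\gamma>0$. Then $L$ has effective dimension $O_\gamma(n\log n)$ and rank $\Omega_\gamma(n\log n)$.*

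*(b) Let $G$ be as in Theorem 5.1, and suppose $1/N\le\lambda C_G\le\frac14\log N$. Then the squared correlation of $L$ with every equivariant embedding is $O(d^{-1/2}\log^3N)=o(1)$.*

See Appendix E for the proofs. Each independent projection vector of the standard irrep contributes $n-1$ dimensions, so (a) leaves room for $\Theta(\log n)$ of them. For large $n$ this excludes a single shared $a$. It also excludes an isometric embedding of the whole matrix $\rho(x)$, the literal reading of the algorithm of Chughtai et al., which has effective dimension $(n-1)^2$.

## 7 Discussion

**Limitations.** Our results concern the loss on the full multiplication table and do not address training dynamics. The constants are too large to say anything about $S_5$ itself. Theorem 4.1 shows that ρ-set circuits are near-optimal, but not that exact minimizers consist of them. It also does not cover the maximum-margin limit of vanishing loss.

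**The remaining gap.** For general simple groups of Lie type, our bounds place the exponent of $d$ in the table between $1$ and $3/2$. We have determined it only for $\mathrm{PSL}_n(q)$.

## 8 Conclusion

ρ-set circuits were discovered on symmetric and alternating groups, where they are as cheap as any network up to a constant factor. On large simple groups of Lie type, weight decay prefers embeddings too small to carry a representation. An interpretation that fits equivariant weights to a global minimizer on those groups will explain almost none of its embedding variance.

## A The lower bound in detail

**Lemma A.1.** *Let $\kappa$ be admissible, let $x$ be uniform on $G$, and let $\xi$ be a random vector jointly distributed with $x$. Let $x'$ be a conditionally independent copy of $x$ given $(\xi,xG')$. Writing $\operatorname{MI}$ for mutual information,*
$$I(\theta)\le\operatorname{MI}(x;\xi)+\kappa\sum_i\|u_i\|\,\big(\mathbb E(l_i(x)-l_i(x'))^2\big)^{1/2}.$$

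*Proof.* Let $y$ be uniform and independent of everything else. For any distribution $P$ on $G$, the Gibbs inequality gives $\log\sum_ze^{f(z)}\ge\mathbb E_Pf+H(P)$. Apply it with $P$ the law of $x'y$ given $(x,y,\xi)$, and average:
$$\mathcal L\ge H(x\mid\xi,xG')-\Lambda,\qquad \Lambda=\mathbb E[f(xy\mid x,y)-f(x'y\mid x,y)].$$
The coset takes $N/|G'|$ values, so the entropy term is at least $\log|G'|-\operatorname{MI}(x;\xi)$. It remains to bound $\Lambda$.

The bias contributes zero, because $xy$ and $x'y$ are both uniform. Now consider one neuron $(u,l,r)$. Since $xy$ and $x'y$ lie in the same coset of $G'$, we may subtract from $u$ its mean on each coset, which does not increase $\|u\|$. The pair $(x,x')$ is exchangeable, so the neuron contributes
$$\mathbb E\Big[u(xy)\big(\operatorname{ReLU}[l(x)+r(y)]-\operatorname{ReLU}[l(x')+r(y)]\big)\Big]=\mathbb E_{x,x'}\int_{l(x')}^{l(x)}\mathbb E_y\big[u(xy)\mathbf 1\{r(y)>-t\}\big]\,dt.$$
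This is at most $\mathbb E[\,|l(x)-l(x')|\,u^*(x)]$. Cauchy–Schwarz and admissibility finish the proof. ∎

*Proof of Proposition 4.3.* We may assume $I=I(\theta)>0$. Lemma A.1 with constant $\xi$ then shows that $\nu_l,\mu>0$.

Put $\tau=\nu_l/I$ and $\xi=L(x)+\tau Z$, with $Z$ standard Gaussian in $\mathbb R^m$. Gaussians maximize entropy at a given covariance, and $\log(1+t^2)\le t$ for $t\ge0$. Hence
$$\operatorname{MI}(x;\xi)\le\tfrac12\sum_j\log(1+s_j^2/\tau^2)\le\frac{\nu_l}{2\tau}=\frac I2 .$$

The best affine estimate of $L(x)$ from $\xi$ has mean squared error
$$V=\sum_j\frac{s_j^2\tau^2}{s_j^2+\tau^2}.$$
The conditional mean given $(\xi,xG')$ does at least as well, so $\mathbb E|L(x)-L(x')|^2\le2V$. Lemma A.1 and Cauchy–Schwarz give $I/2\le\kappa\mu\sqrt{2V}$, that is,
$$V\ge\frac{I^2}{8\kappa^2\mu^2}.\tag{4}$$

Also $V\le\tau\nu_l/2=\nu_l^2/(2I)$. Therefore $\mu\nu_l\ge I^{3/2}/(2\kappa)$. The network $f(z^{-1}\mid y^{-1},x^{-1})$ has the same loss with the embeddings exchanged, so the same bound holds for $\mu\nu_r$. Substituting both into (1) proves the claim. ∎

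## B Maximal inequalities

This appendix proves Lemma 4.4. List $G$ in decreasing order of $r$, and let $y_t$, $t\in[0,1]$, spend time $1/N$ at each element in that order. For an interval $J\subseteq[0,1]$ put
$$\phi_J(x)=\int_Ju(xy_t)\,dt,\qquad T_J(x)=\sup_{J'}|\phi_{J'}(x)|,$$
where $J'$ ranges over the initial segments of $J$. Then $u^*\le T_{[0,1]}$.

If $u$ is supported on irreps of dimension at least $D$, then (F1) and Cauchy–Schwarz give, respectively,
$$\|\phi_J\|\le\sqrt{|J|/D}\,\|u\|,\qquad T_J(x)\le\sqrt{|J|}\,\|u\|.\tag{5}$$
For the first bound, note that $\phi_J(x)=\mathbb E_y[u(xy)w(y)]$ for some $w$ with $0\le w\le1$ and mean $|J|$.

### B.1 General groups

Let $k=\lceil\log_2D\rceil$. An initial segment of $[0,1]$ is a union of at most one dyadic interval of each length $2^{-1},\dots,2^{-k}$, together with an interval of length at most $2^{-k}$. At each of these lengths, (5) gives
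$$\big\|\max_J|\phi_J|\big\|^2\le\sum_J\|\phi_J\|^2\le\|u\|^2/D.$$
Therefore
$$\|u^*\|\le\big(k/\sqrt D+2^{-k/2}\big)\|u\|\le\frac{2+\log_2D}{\sqrt D}\|u\|.\tag{6}$$
A function with mean zero on the cosets of $G'$ has no one-dimensional components, so we may take $D=d$.

### B.2 Symmetric and alternating groups

**Lemma B.1.** *Let $n\ge2$, and let $v\in\mathbb R^n$ have sum zero, with $\sigma^2=|v|^2/n$. For $w\in\mathbb R^n$ and uniform $\pi\in S_n$,*
$$\Big\|\max_k\Big|\sum_{q\le k}w_qv_{\pi(q)}\Big|\Big\|\le12\sigma|w|.$$

*Proof.* Distinct $v_{\pi(q)}$ have covariance $-\sigma^2/(n-1)$. Hence $\mathbb E(\sum_qw_qv_{\pi(q)})^2\le2\sigma^2|w|^2$ for every $w$.

First suppose that $w$ is supported on $[h]$, with $h\le2n/3$. For $k\le h$ put
$$X_k=\sum_{q\le k}w_qv_{\pi(q)},\qquad Y_k=\frac1{n-k}\sum_{q\le k}v_{\pi(q)}.$$
Let $\mathcal F_k$ be generated by $\pi(1),\dots,\pi(k)$. For $q>k$ we have $\mathbb E[v_{\pi(q)}\mid\mathcal F_k]=-Y_k$. So $Y_k$ is a martingale, and
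$$X_k=\mathbb E[X_h\mid\mathcal F_k]+Y_k\sum_{k<q\le h}w_q.$$
By Doob's $L^2$ inequality,
$$\big\|\max_k|X_k|\big\|\le2\|X_h\|+2\sqrt h\,|w|\,\|Y_h\|\le2\sqrt2\,\sigma|w|\Big(1+\frac h{n-h}\Big)\le6\sqrt2\,\sigma|w|.$$

In general, split $w$ into two consecutive blocks $w',w''$ of length at most $2n/3$. By exchangeability the bound applies to each, and $|w'|+|w''|\le\sqrt2|w|$. ∎

**Lemma B.2.** *If $u$ is supported on the standard irrep of $S_n$, or on the sign-standard irrep, then $\|u^*\|\le86\|u\|/\sqrt n$.*

*Proof.* Normalize $\|u\|=1$. Write $u(z)=\chi(z)\sum_jM(z(j),j)$, where $\chi\in\{1,\operatorname{sgn}\}$ and the matrix $M$ has zero row and column sums. Schur orthogonality gives $|M|_F^2=n-1$. Put
$$\Phi_J(i,q)=\int_J\chi(y_t)\,M(i,y_t^{-1}(q))\,dt,\qquad\Phi_J^*(i,q)=\sup_{J'}|\Phi_{J'}(i,q)|,$$
so that $|\phi_J(x)|=|\sum_q\Phi_J(x(q),q)|$.

*Step 1: the entries oscillate little.* Fix $i$. For each $q$ choose an initial segment $J_q$ of $J$ attaining $\Phi^*_J(i,q)$, and let $w_q=\Phi_{J_q}(i,q)$. Then
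$$|w|^2=\int_J\chi(y_t)\sum_{q:\,t\in J_q}w_qM(i,y_t^{-1}(q))\,dt.$$
Order the indices $q$ by decreasing length of $J_q$. The inner sum is then a partial sum in a fixed order. By Cauchy–Schwarz and Lemma B.1,
$$|w|^2\le12\sqrt{|J|/n}\,|M(i,\cdot)|\,|w|.$$
Solving for $|w|^2$ and summing over $i$ gives
$$\sum_{i,q}\Phi_J^*(i,q)^2\le144|J|.$$

*Step 2: $T_J$ has small variance.* Multiplying $x$ on the right by the transposition $(q\ q')$ changes $T_J(x)$ by at most the sum of $\Phi_J^*$ over the four positions
$$(x(q),q),\quad (x(q'),q'),\quad (x(q'),q),\quad (x(q),q').$$
For uniform $x$ and a uniform pair $q\ne q'$, each position is uniform on $[n]^2$. By (F3) and Step 1,
$$\operatorname{Var}T_J\le\frac{n-1}4\cdot16\cdot\frac{144|J|}{n^2}\le\frac{576|J|}n.$$

*Step 3: halving.* Let $\Gamma=\sup_J\|T_J\|/\sqrt{|J|}$, which is finite by (5). If $J$ has left and right halves $J_1,J_2$, then
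$$T_J\le|\phi_{J_1}|+\max_{h=1,2}T_{J_h}\le|\phi_{J_1}|+\max_{h=1,2}\mathbb ET_{J_h}+\Big(\sum_{h=1,2}(T_{J_h}-\mathbb ET_{J_h})^2\Big)^{1/2}.$$
Take norms, using (5) with $D=n-1$ and Step 2. This gives
$$\Gamma\le\frac1{\sqrt n}+\frac\Gamma{\sqrt2}+\frac{24}{\sqrt n},$$
and hence $\Gamma\le86/\sqrt n$. ∎

To finish the proof of Lemma 4.4, let $u$ have mean zero on both cosets of $A_n$ in $S_n$. Split it orthogonally into its standard part $u_1$, its sign-standard part $u_2$, and the remainder $u_3$. By (F2) and (6), $\|u_3^*\|\le5\|u_3\|/\sqrt n$ for $n\ge9$. Hence
$$\sqrt n\,\|u^*\|\le86\|u_1\|+86\|u_2\|+5\|u_3\|\le125\|u\|.$$

For $A_n$, extend a mean-zero $u$ by zero to a function $\tilde u$ on $S_n$, and extend $r$ arbitrarily. Then $\|\tilde u\|=\|u\|/\sqrt2$, and $\tilde u^*=u^*/2$ on $A_n$. It follows that $\|u^*\|\le250\|u\|/\sqrt n$. ∎

## C ρ-set circuits in detail

### C.1 Proof of Theorem 4.1(b)

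Choose codewords $v_1,\dots,v_n\in\{0,1\}^k$. For each of the $k$ bit positions, let $a\in\mathbb R^n$ be the vector of bits in that position, minus its mean. Take the standard circuit with this $a$ and $\beta=8$. Its neuron $(i,j)$ is
$$u(z)=-8\big(\mathbf 1\{z(j)=i\}-\tfrac1n\big),\qquad l(x)=a_{x^{-1}(i)},\qquad r(y)=-a_{y(j)}.$$
In (2) we may take $\Delta=kn$, $Q=kn^2/4$ and $\mu^2\le64kn$. The cost is therefore at most $12pkn$.

Let $g=x^{-1}zy^{-1}$. Up to an additive constant, one circuit outputs
$$-8\sum_q\operatorname{ReLU}[a_{g(q)}-a_q]=-4\sum_q|a_{g(q)}-a_q|,$$
because the differences sum to zero. Write $d_H$ for Hamming distance. On every input, the loss is
$$\log\sum_{g\in G}\prod_qe^{-4d_H(v_{g(q)},v_q)}\le\sum_q\log\sum_{q'}e^{-4d_H(v_{q'},v_q)}.$$

For independent uniform codewords, each term with $q'\ne q$ has expectation $((1+e^{-4})/2)^k\le e^{-2k/3}$. By Jensen's inequality, some choice of codewords achieves
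$$\mathcal L\le n\log(1+ne^{-2k/3}).\tag{7}$$

Now let $k=\lceil5I/n\rceil\le6I/n$. There are two cases.

- If $ne^{-2k/3}\ge1$, then (7) and $\log(n!/2)\ge n\log n-n$ show that the gain is at least $2kn/3-(1+\log2)n\ge I$.
- Otherwise $\log n<4I/n$. Use instead $k=\lceil\frac32(\gamma+2)\log n\rceil\le(6\gamma+13)I/n$. Then (7) gives $\mathcal L\le n^{-\gamma}$, so the gain is again at least $I$. ∎

### C.2 Proof of Theorem 5.1(a)

Here $G'=G$, so $I(\theta)\ge\frac12\log N$. Let $P=\sum_i\|u_i\|\|l_i\|$, omitting zero terms throughout. Lemma A.1 with constant $\xi$ gives $I(\theta)\le\sqrt2\kappa P$. By Lemma 4.4 and $d\le N$, it follows that $P\ge c\sqrt d$.

Consider the positive semidefinite operator on $L^2(G)$
$$\Sigma=\sum_i\frac{\|u_i\|}{\|l_i\|}\,l_i\otimes l_i .$$
It has trace $P$, and it is unchanged by the splitting and rescaling allowed in Section 3.3. Replacing $b$ by $\rho(g)b$ in (3) translates both $l$ and $u$ on the left, so $\Sigma$ commutes with left translations. It annihilates constants, because each $l_i$ has mean zero. Every nonzero eigenvalue therefore has multiplicity at least $d$, and $\|\Sigma\|_{\mathrm{op}}\le P/d$.

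Put $\psi_i=(d\|u_i\|/(P\|l_i\|))^{1/2}\,l_i$. Then $\sum_i\psi_i\otimes\psi_i$ has operator norm at most one. Duality between the nuclear and operator norms gives
$$\nu_l\ge\sum_i\langle l_i,\psi_i\rangle=\sqrt{d/P}\,\sum_i\|u_i\|^{1/2}\|l_i\|^{3/2}.$$
Hölder's inequality gives
$$P\le\Big(\sum_i\|u_i\|^{1/2}\|l_i\|^{3/2}\Big)^{2/3}\mu^{2/3}.$$
Together these yield $\mu\nu_l\ge\sqrt d\,P\ge cd$. The same argument with right translations bounds $\mu\nu_r$, and (1) completes the proof. ∎

## D Cheaper networks for groups of Lie type

In both constructions, the correct logit exceeds every other logit by at least $2\log N$. The loss on each input is then at most $1/N$.

### D.1 Proof of Theorem 5.1(b)

View a $d$-dimensional complex irrep as an orthogonal representation $\rho$ on $\mathbb R^{2d}$. For $g\ne e$, the function $a\mapsto\langle a,\rho(g)a\rangle$ is 2-Lipschitz on the unit sphere, and by (F4) its mean is at most $1-2\varepsilon$. Also by (F4), $d/\log N\to\infty$. Concentration on the sphere and a union bound give a unit vector $a$ with
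$$\langle a,\rho(g)a\rangle\le1-\varepsilon\qquad\text{for all }g\ne e.$$

Put $v_x=\rho(x)a$ and $w_y=\rho(y)^{-1}a$. Then $\langle v_x,\rho(z)w_y\rangle$ equals $1$ at $z=xy$ and is at most $1-\varepsilon$ elsewhere.

Let $k=\lceil C\sqrt{d\log N}\rceil$, and draw independent standard Gaussian vectors $g_1,\dots,g_k,h_1,\dots,h_k$ in $\mathbb R^{2d}$. Define
$$\hat v_x=\frac1k\sum_i\operatorname{sign}\langle g_i,v_x\rangle\,g_i,\qquad\hat w_y=\frac1k\sum_j\operatorname{sign}\langle h_j,w_y\rangle\,h_j,$$
and take $f(z\mid x,y)=\beta\langle\hat v_x,\rho(z)\hat w_y\rangle$ with $\beta=16\varepsilon^{-1}\log N$.

*Margin.* Fix $x,y,z$. We have $\hat v_x=\alpha v_x+\zeta$, where $\alpha=\frac1k\sum_i|\langle g_i,v_x\rangle|$ and $\zeta$ is a centered Gaussian with covariance at most $\mathrm{Id}/k$. Independently, $\hat w_y=\alpha'w_y+\zeta'$.

Outside an event of probability $O(e^{-ck}+e^{-cd})$, we have $\alpha,\alpha'\in[\frac12,1]$ and $|\zeta'|^2\le4d/k$. There are three error terms:

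- $\langle v_x,\rho(z)\zeta'\rangle$ and $\langle\zeta,\rho(z)w_y\rangle$ are centered Gaussians with variance at most $1/k$.
- Given $\zeta'$ with $|\zeta'|^2\le 4d/k$, the term $\langle\zeta,\rho(z)\zeta'\rangle$ is a centered Gaussian with variance at most $4d/k^2$.

For large $C$, a union bound over the $N^3$ triples shows that, with probability at least $3/4$, all the bounds above hold and every error term has size at most $\varepsilon/48$. The factors $\alpha,\alpha'$ do not depend on $z$, so the margin is at least $\beta(\varepsilon/4-\varepsilon/8)=2\log N$.

*Cost.* For $s,t\in\{\pm1\}$,
$$2st=\operatorname{ReLU}[s+t]+\operatorname{ReLU}[-s-t]-\operatorname{ReLU}[s-t]-\operatorname{ReLU}[t-s].$$
So $f$ is computed by $4k^2$ neurons with unembeddings $\pm\frac\beta{2k^2}\langle g_i,\rho(z)h_j\rangle$. We may take $\Delta=k$ and $Q=4k^2$.

The expectation of $\mu^2$ is $2\beta^2d/k^2$, so $\mu^2\le4\beta^2d/k^2$ with probability at least $1/2$. Some draw therefore has the required margin and satisfies
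$$\Delta Q\mu^2\le16k\beta^2d=O(d^{3/2}\log^{5/2}N).$$
Now apply (2). ∎

### D.2 Proof of Theorem 5.1(c)

The lower bound follows from Proposition 4.3 and Lemma 4.4, using $d\le N$.

For the upper bound, let $G$ act on the $D=(q^n-1)/(q-1)$ projective points. This action is faithful, and $D\le Cd$ by (F4). Label the points by distinct strings in $\{0,1\}^b$, where $b=\lceil\log_2D\rceil$.

Choose points $\omega_1,\dots,\omega_t$ whose common stabilizer is trivial. Each new point can be chosen to at least halve the stabilizer, so $t\le\log_2N$.

Let $F_z:\{0,1\}^{2b}\to\{0,1\}$ be the indicator of the set of pairs $(z\omega,\omega)$. With $\beta=2\log N$, put
$$f(z\mid x,y)=\beta\sum_{i=1}^tF_z(x\omega_i,y^{-1}\omega_i).$$
The sum counts the $\omega_i$ fixed by $x^{-1}zy^{-1}$, so the margin is at least $\beta$.

Expand $F_z(w)=\sum_{S\subseteq[2b]}c_S(z)(-1)^{h_S(w)}$, where $h_S(w)$ is the number of ones of $w$ in $S$. Parseval's identity gives $\sum_Sc_S(z)^2=D/4^b$. For integers $0\le h\le2b$,
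$$(-1)^h=\operatorname{ReLU}[h+1]-3\operatorname{ReLU}[h]+4\sum_{j=1}^{2b-1}(-1)^{j+1}\operatorname{ReLU}[h-j].$$

Each $h_S(x\omega_i,y^{-1}\omega_i)$ is a function of $x$ plus a function of $y$. Absorbing the shifts into the left embedding gives a network with $t4^b(2b+1)$ neurons. Each embedding coordinate is bounded by $2b$ and is an affine function of the $tb$ stored bits. Thus we may take
$$\Delta=tb+1,\qquad Q=t4^b(2b+1)(2b)^2,\qquad\mu^2\le16\beta^2t(2b+1)D/4^b.$$
Their product is $O(\beta^2t^3b^5D)=O(d\log^{10}N)$, and (2) applies. ∎

## E Additional proofs

*Proof of Proposition 6.1.* By (1), both $2\sqrt N\nu_l$ and $N\mu^2$ are at most $K(N/\kappa)^{2/3}I$. Hence $4\kappa^2\mu^2\nu_l^2\le K^3I^3$.

Put $\tau=\nu_l/I$ and $\delta=1/(2K^3)$. Then (4) gives
$$\sum_j\min(s_j,\tau)^2\ge V\ge\delta\tau\nu_l.$$
In particular $\sum_js_j^2\ge\delta\nu_l^2/I$, which is the bound on the effective dimension.

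The terms with $s_j<\delta\tau/2$ contribute at most $\delta\tau\nu_l/2$ to the left side. Every other term contributes at most $\tau^2$, so there are at least $\delta I/2$ of them. ∎

*Proof of Corollary 6.2.* (a) Compare $\theta$ with the network of Appendix C.1 for $k=\lceil\frac32(\gamma+2)\log n\rceil$:
$$\mathcal L(\theta)+\lambda\operatorname{cost}(\theta)\le n^{-\gamma}+12\lambda pkn\le13\lambda pkn.$$
For small $c_\gamma$, this gives $I(\theta)\ge\frac12\log(n!/2)$ and $\operatorname{cost}(\theta)=O_\gamma(pI(\theta))$. Apply Proposition 6.1 with $\kappa=250/\sqrt n$.

(b) Comparison with the network of Theorem 5.1(b) gives $\mathcal L(\theta)+\lambda\operatorname{cost}(\theta)\le2\lambda C_G$. So the loss is at most $\frac12\log N$ and the cost is at most $2C_G$. Proposition 6.1 with $\kappa=(2+\log_2d)/\sqrt d$ then gives $\operatorname{edim}(L)=O(\sqrt d\log^3N)$.

Let $\tilde L(x)=\pi(x)v$ be equivariant, with covariance eigenvalues $\tilde s_j^2$. Centering removes the $\pi$-invariant part of $v$. The covariance therefore commutes with $\pi$ and annihilates invariant vectors, so $\tilde s_1^2\le\sum_j\tilde s_j^2/d$.

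By duality of the nuclear and operator norms, the inner product of the centered embeddings is at most $\nu_l\tilde s_1$ in absolute value. Their squared correlation is thus at most $\operatorname{edim}(L)/d$, which tends to zero by (F4). ∎
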